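# Conditioning Learns Automata with Random Final States from One Reinforcement per Randomly Interrupted Tape

Claude

*Autonomous unpublished manuscript*

A conditioning model with two responses is shown to learn finite automata whose states it never sees, when it is told only "right" or "wrong" at the end of each tape. The transition table is arbitrary. The set of final states is assumed to be random, or randomly perturbed at a fixed rate. The tapes are assumed to be independent of that set and to end after any given prefix with probability at least $\kappa$; otherwise they too are arbitrary. For $n$ states, a fixed alphabet, an error rate $\eta$, and $N=n/(\kappa\eta)$, the model makes at most $\eta T+N^{O(1)}$ expected errors in $T$ trials and has $N^{O(\log\log N)}$ stimulus elements. Under these assumptions, regular languages are therefore learnable from ordinary labeled strings in nearly polynomial time. The exponent is of optimal order for statistical query algorithms. Extensions treat random tables, noisy reinforcement, and unreinforced listening to a speaker with a known stopping rate.

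## 1. INTRODUCTION

Suppes (1969) answered the charge that conditioning cannot in principle produce grammatical behavior by showing that every connected finite automaton is the asymptote of a stimulus-response model. His organism has one response for each state, and the experimenter reinforces the correct state after every letter. Critics doubted that such a theorem says much about real learning (Arbib, 1969; Nelson, 1975). What one wants to know is whether conditioning can find, in a feasible number of trials, a structure that nobody displays.

Suppes and Rottmayer (1974) went on to prove an asymptotic theorem for *nondeterminate* reinforcement, in which the organism learns only whether its classification was correct (see also Suppes, 1977). That theorem gives no feasible rate, and Suppes (1989) concluded that realistic rates call for a carefully organized hierarchy of concepts. The difficulty is not peculiar to conditioning. Kearns and Valiant (1994) showed that learning arbitrary automata from arbitrarily distributed labeled tapes is as hard as inverting RSA. Labeling every prefix does not remove the difficulty (Bhattamishra, Blunsom, and Kanade, 2025).

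I show here that two assumptions, neither of which requires a teacher who understands the automaton, almost entirely remove it. The first is that the choice of final states contains some chance, independent of the tapes. The second is that a tape is liable to be broken off at any point. Any sequence of tapes of bounded length satisfies the second assumption if each is cut at a uniformly random place. Under these assumptions one model learns every transition table, with polynomially many errors beyond a prescribed error rate.

The construction retains Suppes's idea that the organism's own responses carry the state. After each letter the organism judges, without being corrected, whether the tape so far is a sentence. One such judgment cannot identify the state. When the final states are random, however, a stretch of correct judgments passing through about $\log N$ different states nearly always does. Patterns in the organism's recent judgments can thus serve as its stimuli.

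The main obstacle is that these judgments are unchecked. One unnoticed mistake falsifies the stimuli that follow it, and the reinforcement at the end then damages connections that were sound. The core of the paper is a theorem showing that a simple rule keeps this damage from multiplying. The rule strengthens quickly, weakens slowly, and stops when two responses compete.

The closest earlier work is that of Freund et al. (1997). They too take an arbitrary table with randomly labeled states, a setting that goes back to Trakhtenbrot and Barzdin (1973). Their algorithms run in polynomial time, but they see the label after *every* letter and require random or semi-random letters. Cheng (2026) learns in polynomial time from one label per tape, for any final states, but requires a *random table* and *uniform* tapes of fixed length. Angluin and Chen (2015) and Rajaraman et al. (2026) allow the learner to observe states. I know of no earlier guarantee of comparable efficiency that combines an arbitrary table, an arbitrary source of letters, and a single label per tape.

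Several ingredients are borrowed. Multiplicative response strengths appear in Luce (1959). The threshold rule and its two potential functions come from Littlestone's (1988) Winnow, and trading one kind of mistake against another is studied by Helmbold, Littlestone, and Long (2000). Rivest and Sloan (1988) used abstention to protect later stages of learning from earlier ones. Kalai, Kanade, and Mansour (2012) built abstaining classifiers from two one-sided ones. Perturbing an arbitrary instance is the method of Spielman and Teng (2004).

The scope of the result should be kept in view. The axioms below are not those of Suppes, and the stimulus elements are richer than his. The language learned is the perturbed one. The conclusion is agreement on nearly all tapes of the schedule, rather than isomorphism. The polynomials have high degree, and no claim is made about context-free languages or about children.

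Section 2 defines the automata and schedules, and Sec. 3 gives the learning axioms. The main theorem is proved in Sec. 4. Section 5 treats probabilistic reinforcement and proves the lower bound.

## 2. AUTOMATA AND SCHEDULES

**DEFINITION 1.** A *finite automaton* $\langle A,\Sigma,M,s_0,F\rangle$ consists of a finite set $A$ of states, an alphabet $\Sigma$ of $m\ge2$ letters, a table $M:A\times\Sigma\to A$, an initial state $s_0$, and a set $F\subseteq A$ of final states.

We extend $M$ to tapes as usual and write $f$ for the indicator of $F$. The *correct response* to a tape $x$ is $y(x)=f(M(s_0,x))$. The prefixes of $x$ include the empty tape and $x$ itself.

**DEFINITION 2.** Let $0<\gamma\le\frac12$. An automaton is *$\gamma$-perturbed* if $F$ is obtained from a fixed set $F_0$ by reversing the membership of each state independently with probability $\gamma$.

The table is left alone. For $\gamma=\frac12$, all sets $F$ are equally likely.

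**DEFINITION 3.** A *schedule* is a random sequence of tapes $x^1,x^2,\dots$, one for each trial. It is *noncontingent* if it is independent of $F$. It is *$\kappa$-interruptible*, where $0<\kappa\le1$, if on each trial, conditionally on $F$ and the earlier tapes, the tape $x$ satisfies
$$P(x=u)\ \ge\ \kappa\,P(u\text{ is a prefix of }x)\qquad\text{for every tape }u. \tag{1}$$
A single distribution on tapes is called $\kappa$-interruptible if it satisfies (1).

A noncontingent schedule may depend on $M$, $s_0$, and $F_0$ in any way, and its tapes need not be independent or identically distributed. Cutting tapes of length at most $\ell$ at independent uniform positions gives $\kappa=1/(\ell+1)$.

Summing (1) over tapes of length $j$ gives $P(|x|=j)\ge\kappa P(|x|\ge j)$. Hence
$$P(|x|>L)\le\exp(-\kappa L). \tag{2}$$

## 3. STIMULUS-RESPONSE THEORY

The organism has the two responses 0 and 1. A trial presents a tape $\sigma_1\cdots\sigma_t$, and the organism tries to make responses $r_0,\dots,r_t$, one for each prefix. Its *trace* at position $j$ is
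$$h_j=(r_0,\sigma_1,r_1,\dots,r_{j-1},\sigma_j),$$
with $h_0$ empty.

There is a finite nonempty set $S$ of stimulus elements, and a fixed rule assigns a sample $S(h)\subseteq S$ to each trace. A pair $(e,b)\in S\times\{0,1\}$ is a *connection*, and it has a positive *strength* $w(e,b)$. Response $b$ is *evoked* by $h$ if
$$\sum_{e\in S(h)}w(e,b)\ge1 .$$
Only the strengths are carried from one trial to the next.

At the end of the tape the organism gives one answer and is told whether it is right. With two responses, this determines the correct response $y$ to the whole tape.

**DEFINITION 4.** A *threshold stimulus-response model* consists of a set $S$, a sampling rule, an integer span $L\ge1$, and a rate $0<\theta\le\frac12$, subject to the following axioms.

SAMPLING AXIOMS.

**S1.** Position 0 is reached. Position $j+1$ is reached just when $j<\min(t,L)$ and a response was made at position $j$.
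*(The organism follows the tape as long as it can respond, up to its span.)*

**S2.** At each position $j$ that is reached, the sample is $S(h_j)$.
*(The stimuli depend only on the letters and on the organism's own responses.)*

CONDITIONING AXIOMS.

**C1.** Initially every strength equals $1/(2|S|)$.
*(No connection is favored in advance.)*

**C2.** If position $t$ is reached and $y$ is not evoked there, then $w(e,y)$ is doubled for all $e\in S(h_t)$.
*(A correct response that was too weak is strengthened.)*

**C3.** If position $t$ is reached and $1-y$ is evoked there, then $w(e,1-y)$ is multiplied by $1-\theta$ for all $e\in S(h_t)$.
*(An incorrect response that was evoked is weakened.)*

**C4.** Strengths change in no other way.
*(Only stimuli present at the moment of reinforcement are conditioned.)*

RESPONSE AXIOMS.

**R1.** If exactly one response is evoked at a position $j$ that is reached, it is made and is called $r_j$. Otherwise no response is made there.
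*(The organism stops when it has no response or two competing ones.)*

**R2.** The answer is $r_t$ if that response was made, and 0 otherwise.
*(An organism that has stopped gives a default answer.)*

## 4. REPRESENTATION OF PERTURBED AUTOMATA

Consider first why equal rates of strengthening and weakening give no usable bound. A falsified trace may cause many sound connections, say $\nu$, to be weakened at once. Each is restored only when its absence is noticed at the end of a tape, and for every such occasion there may be about $1/\kappa$ unnoticed ones in the middle of a tape. On this accounting one mistake can breed $\nu/\kappa$ others.

Slow weakening brings this ratio below 1. Its price is that incorrect responses linger. But a lingering response that competes with the correct one merely stops the organism, and a trial stopped early does no damage. The first theorem makes this argument exact. It applies to any target $y:\Sigma^*\to\{0,1\}$, regular or not.

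Let $h^*(x)$ be the trace at the end of $x$ when all earlier responses are correct.

**DEFINITION 5.** A set $G$ of connections is a *reference set of multiplicity $\nu$* for $y$ if

(i) for every tape $x$ with $|x|\le L$, some $e\in S(h^*(x))$ has $(e,y(x))\in G$;

(ii) for every trace $h$ with at most $L$ letters, at most $\nu$ connections of $G$ have their element in $S(h)$.

The *ambiguity* $z(x)$ is the number of $e\in S(h^*(x))$ with $(e,1-y(x))\in G$. We put $z(x)=0$ when $|x|>L$.

The set $G$ is used only in the analysis. Call a trial *faulty* if, at some position reached, the set of evoked responses is not exactly the correct one. An incorrect answer requires either a faulty trial or a tape longer than $L$.

**THEOREM ON TERMINAL REINFORCEMENT.** *Let $G$ be a reference set of multiplicity $\nu$ for a fixed target. Let $\theta=\kappa/(4\nu)$, and put $B=|G|\log_2(4|S|)$. On every $\kappa$-interruptible schedule, the expected number of faulty trials among the first $T$ is at most*
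$$\frac{20\,\nu B}{\kappa^3}+\frac{8}{\kappa^2}\,EZ,\qquad\text{where } Z=z(x^1)+\dots+z(x^T). \tag{3}$$

*Proof.* Fix the strengths at the start of a trial. Call a tape $u$ with $|u|\le L$ *critical* if $h^*(v)$ evokes exactly the correct response for every proper prefix $v$ of $u$, but $h^*(u)$ does not. A critical tape is an *omission* if $y(u)$ is not evoked. Otherwise both responses are evoked, and it is a *conflict*. A tape has at most one critical prefix, and the trial is faulty just when it has one.

Let $U$ and $V$ count the trials whose critical prefix is an omission and a conflict, respectively. Let $U^*$ and $V^*$ count those among them in which the critical prefix is the whole tape. The critical tapes of a trial are determined by the earlier trials, so summing (1) over them gives
$$EU^*\ge\kappa\,EU,\qquad EV^*\ge\kappa\,EV. \tag{4}$$

Strengths do not change on a trial that is not faulty. Nor do they change after a conflict at a proper prefix, because the organism then stops. Two kinds of trial remain.

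- On each of the $V^*$ trials, C3 alone is applied, and the trace is correct.
- On each of the $U$ trials, C2 and C3 may be applied, possibly to an incorrect trace. On the $U^*$ trials among these, C2 is certainly applied, and the trace is correct.

First consider the sum of all strengths. It starts at 1 and remains positive. An application of C2 adds less than 1 to it, and an application of C3 subtracts at least $\theta$. Therefore
$$\theta V^*\le1+U. \tag{5}$$

Second, consider
$$\Phi=\sum_{(e,b)\in G}\log_2\bigl(2|S|\,w(e,b)\bigr),$$
which starts at 0. A strength is doubled only when it is below 1, so all strengths remain below 2, and $\Phi\le B$.

Axiom C2 never lowers $\Phi$, and by (i) it raises $\Phi$ by at least 1 on each of the $U^*$ trials. Axiom C3 lowers each affected term by $-\log_2(1-\theta)\le2\theta$. It affects at most $\nu$ terms on each of the $U$ trials, and $z(x)$ terms on each of the $V^*$ trials. Therefore
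$$U^*\le B+2\theta\nu\,U+2\theta Z. \tag{6}$$

Since $2\theta\nu=\kappa/2$, (4) and (6) yield
$$EU\le\frac{2B}{\kappa}+\frac{4\theta}{\kappa}EZ .$$
By (4) and (5), $EV\le(1+EU)/(\kappa\theta)$. Using $\kappa\theta\le1$ and $B\ge1$, we obtain
$$E(U+V)\le\frac{1+2EU}{\kappa\theta}\le\frac{5B}{\kappa^2\theta}+\frac{8}{\kappa^2}EZ,$$
which is (3). ∎

For example, take Suppes's two-state maze, with his patterns $(r_{j-1},\sigma_j)$ and a start-up element as the stimuli. The five correct connections form a reference set with $\nu=1$ and $z=0$, so the expected number of faulty trials is finite. When there are more states than responses we need larger patterns, and these must be chosen without knowledge of the table.

**DEFINITION 6.** Fix an integer $K\ge1$. A *diagram* is a directed graph with at most $K$ vertices, each marked 0 or 1, and a root from which all vertices can be reached. Its arcs carry letters, with at most one arc for each letter leaving each vertex.

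The set $S_K$ consists of a start-up element $e_0$ and all triples $(d,v,\sigma)$, taken up to isomorphism, where $d$ is a diagram, $v$ is a vertex of $d$, and $\sigma\in\Sigma$.

The sample of $h_0$ is $\{e_0\}$. For $t\ge1$, the sample of $h_t$ consists of the triples $(d,v,\sigma_t)$ for which there are a position $0\le i<t$ and a walk $v_i,\dots,v_{t-1}$ in $d$ such that

(i) the walk goes from the root to $v$ along the letters $\sigma_{i+1},\dots,\sigma_{t-1}$ and visits every vertex;

(ii) the mark of $v_j$ is $r_j$ for $i\le j<t$;

(iii) $i=0$ if $d$ has fewer than $K$ vertices.

A diagram that is a simple path records the last few letters and responses. Cycles let it describe a long stretch during which few states are visited. Counting arcs and marks gives
$$|S_K|\le1+mK^2\,2^K(K+1)^{mK}. \tag{7}$$

**REPRESENTATION THEOREM FOR PERTURBED AUTOMATA.** *Fix the alphabet and $\gamma$. Given $n\ge2$, $0<\kappa\le1$, and $0<\eta\le\frac12$, put $N=n/(\kappa\eta)$. There is one threshold stimulus-response model, with $N^{O(\log\log N)}$ elements, having the following property. For every $\gamma$-perturbed automaton with at most $n$ states, every noncontingent $\kappa$-interruptible schedule, and every $T$, the expected number of incorrect answers in the first $T$ trials is at most*
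$$\eta T+C,\qquad C=N^{O(1)}.$$
*The expectation is over the perturbation and the schedule. A trial takes $N^{O(\log\log N)}$ arithmetic operations.*

*Proof.* Take $S=S_K$, with
$$L=\Bigl\lceil\frac1\kappa\ln\frac2\eta\Bigr\rceil,\qquad K=\Bigl\lceil\frac2\gamma\ln\frac{16nL}{\kappa^2\eta}\Bigr\rceil,\qquad\theta=\frac{\kappa}{4nL}.$$
Then $L\le N$ and $K=O(\log N)$, so (7) gives the stated number of elements. Whether an element is sampled can be tested in time polynomial in $K$ and $L$, which gives the cost of a trial. Four steps remain.

First, we construct a reference set. Call $(p,Q)$ *admissible* if $p\in Q\subseteq A$, every state of $Q$ can be reached from $p$ without leaving $Q$, and either $|Q|=K$, or $|Q|<K$ and $p=s_0$. Let $d(p,Q)$ be the diagram with vertices $Q$, root $p$, marks $f$, and all transitions of $M$ that begin and end in $Q$. Let $G$ consist of $(e_0,f(s_0))$ and the connections
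$$\bigl((d(p,Q),v,\sigma),\ f(M(v,\sigma))\bigr),\qquad(p,Q)\text{ admissible},\ v\in Q,\ \sigma\in\Sigma. \tag{8}$$

To count them, explore a set $Q$ of size $k$ from $p$ in breadth-first order. For each of its $mk$ outgoing transitions, write 1 if it discovers a new state of $Q$, and 0 otherwise. Given $M$ and $p$, the resulting string determines $Q$. It has $k-1$ ones, so there are at most $\binom{mk}{k-1}\le(3m)^k$ such sets. Hence, whatever $F$ may be,
$$|G|\le1+nmK^2(3m)^K=N^{O(1)}. \tag{9}$$

Second, we verify Definition 5 with $\nu=nL$. The empty tape is handled by $e_0$ and has ambiguity 0. Let $x=\sigma_1\cdots\sigma_t$ with $1\le t\le L$, and put $s_j=M(s_0,\sigma_1\cdots\sigma_j)$.

If $s_0,\dots,s_{t-1}$ include at most $K$ distinct states, let $i=0$. Otherwise choose $i$ so that $s_i,\dots,s_{t-1}$ include exactly $K$. Take $p=s_i$, $Q=\{s_i,\dots,s_{t-1}\}$, $v=s_{t-1}$, and $\sigma=\sigma_t$. The connection (8) then has its element in $S(h^*(x))$ and has response $y(x)$. This proves (i).

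Now suppose that the element of a connection (8) is sampled from any trace with the letters of $x$, by a walk starting at position $i$. That walk must be the run
$$p_j=M(p,\sigma_{i+1}\cdots\sigma_j).$$
Since it visits every vertex, $Q=\{p_i,\dots,p_{t-1}\}$. Also $v=p_{t-1}$, $\sigma=\sigma_t$, and the response is $f(p_t)$. The connection is thus determined by $(i,p)$. There are at most $nL$ such pairs, which proves (ii).

Third, we bound the ambiguity of a fixed tape $x$. Call $(i,p)$ a *rival* if $p_t\ne s_t$ and $p_i,\dots,p_{t-1}$ include exactly $K$ distinct states. This notion does not involve $F$.

A connection counted by $z(x)$ has $f(p_t)\ne f(s_t)$. Its pair $(i,p)$ is therefore not $(0,s_0)$, which forces $|Q|=K$. So the pair is a rival. Because the trace is correct, it also satisfies
$$f(p_j)=f(s_j)\qquad(i\le j<t). \tag{10}$$

For a fixed rival we have $p_j\ne s_j$ throughout, since two runs that meet stay together. Form the graph whose edges are the pairs $\{p_j,s_j\}$, $i\le j<t$. It has $k\ge K$ vertices and $c\le k/2$ components, and (10) says that $f$ is constant on each component. Condition on the value of $f$ at one vertex of each component. Each remaining vertex independently takes its required value with probability at most $1-\gamma$. Thus (10) has probability at most $(1-\gamma)^{k-c}\le\exp(-\gamma K/2)$. Averaging over $F$ therefore gives
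$$E\,z(x)\le nL\exp(-\gamma K/2). \tag{11}$$

Fourth, apply the theorem on terminal reinforcement for each $F$, and then average. The schedule is independent of $F$, so (11) and the choice of $K$ give $EZ\le T\kappa^2\eta/16$. The second term of (3) is thus at most $\eta T/2$. By (2), tapes longer than $L$ contribute at most another $\eta T/2$. By (7) and (9), the first term of (3) is at most some $C=N^{O(1)}$ that does not depend on the automaton. ∎

The theorem has three corollaries. In the first, the *error* of a classifier is its probability of misclassifying a fresh tape.

**COROLLARY ON REGULAR LANGUAGES.** *Fix the alphabet and $\gamma$, and let $N=n/(\kappa\varepsilon\delta)$, where $0<\varepsilon,\delta\le\frac12$. Let tapes be drawn independently from any $\kappa$-interruptible distribution not depending on $F$, and be labeled by a $\gamma$-perturbed automaton with at most $n$ states. From $N^{O(1)}$ examples, in $N^{O(\log\log N)}$ operations, one obtains a classifier whose error is at most $\varepsilon$ with probability at least $1-\delta$ over the perturbation and the training.*

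*Proof.* Freeze the strengths before a trial chosen uniformly from the first $\lceil C/\eta\rceil$. The expected error is at most $2\eta$. Take $\eta=\varepsilon\delta/2$ and apply Markov's inequality. ∎

When the table is random as well, most diagrams can be discarded. Some condition on the tapes is still to be expected, in view of the statistical query lower bounds of Angluin et al. (2010) for random automata under target-dependent distributions.

**COROLLARY ON RANDOM TABLES.** *Suppose that $1/\kappa$ and $1/\eta$ are bounded by a fixed power of $n$. For all but a fraction $o(1/n)$ of the tables on $n$ states, the representation theorem holds with a single model having $n^{O(1)}$ elements and $n^{O(1)}$ operations per trial.*

*Proof.* Say that a diagram with $k$ vertices and $k-1+j$ arcs has excess $j$. Ignoring marks, there are at most $(3m)^k(mk^2)^j$ of these: encode a spanning tree as in the proof of (9), and list the other arcs. Since $K=O(\log n)$, only $n^{O(1)}$ elements have diagrams of excess at most a constant $c$. Retain these and $e_0$.

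The preceding proof is unchanged unless some $d(p,Q)$ has excess above $c$. In that case the table contains a copy of an unmarked diagram of excess exactly $c$. A given such diagram has at most $n^k$ injections into $A$, each realized in a uniformly random table with probability $n^{-(k-1+c)}$. The total probability is at most
$$K(3m)^K(mK^2)^c\,n^{1-c},$$
which is $o(1/n)$ for a sufficiently large constant $c$. ∎

An unperturbed language can also be taught, provided its training is mixed with a randomly chosen second task on the same states. Auxiliary state labels were studied for learners that ask queries by Angluin et al. (2009).

**COROLLARY ON ARBITRARY AUTOMATA.** *Take any automaton with at most $n$ states over a fixed alphabet, any distribution $D$ on tapes of length at most $\ell$, and an independent, uniformly random set $F'$ of states. Let ? be a new letter. On each trial draw $x$ from $D$ and present a uniformly random prefix of $x?$. Reinforce $x?$ according to whether $x$ leads into $F$, and a shorter prefix according to whether it leads into $F'$. With $N=n(\ell+2)/\varepsilon$, a model with $N^{O(\log\log N)}$ elements learns in $N^{O(1)}$ trials to classify the tapes $x?$ with expected error at most $\varepsilon$.*

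*Proof.* Add absorbing states $a_0,a_1$, and let ? take each old state $s$ to $a_{f(s)}$. The schedule is $1/(\ell+2)$-interruptible. The final set $F'\cup\{a_1\}$ is a uniformly random set conditioned on an event of probability $\frac14$. A model frozen as in the first corollary therefore has expected error at most $8\eta$ on the schedule, and at most $8(\ell+2)\eta$ on the tapes $x?$. Take $\eta=\varepsilon/(8(\ell+2))$. ∎

The same construction shows why we assume both perturbation and interruption. Without perturbation we could take $F'$ empty. Without interruption we could present only the tapes $x?$. In either case the trials could be simulated from ordinary examples of an arbitrary automaton, and we would be back at the problem of Kearns and Valiant.

## 5. PROBABILISTIC REINFORCEMENT AND THE LIMITS OF LEARNING

So far the experimenter has been infallible. To weaken this assumption we let the learner average its changes over blocks of trials. The natural setting is the following one, due to Kearns (1998).

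**DEFINITION 7.** A *statistical query* of tolerance $\tau$ submits a function $\varphi:\Sigma^*\times\{0,1\}\to[-1,1]$ and receives some number within $\tau$ of $E\,\varphi(x,y(x))$, where $x$ is drawn from a fixed distribution $D$.

**THEOREM ON AVERAGED REINFORCEMENT.** *Fix the alphabet and $\gamma$, and let $N=n/(\kappa\eta)$. For every $\gamma$-perturbed automaton with at most $n$ states and every $\kappa$-interruptible $D$ not depending on $F$, expected error at most $2\eta$ is attained with $N^{O(\log\log N)}$ statistical queries of tolerance $N^{-O(1)}$.*

*Proof.* Use the model of Sec. 4 for $T$ rounds, with $\tau=1/(2T)$. In each round, for each connection, let $\Delta(x,y)$ be the change in $\log_2w$ that a trial with tape $x$ and reinforcement $y$ would produce from the current strengths. Query all these functions, and then add each answer, minus $\tau$, to the corresponding $\log_2w$. By convexity, the new strength $w'$ satisfies
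$$w\,2^{E\Delta-2\tau}\le w'\le w\,2^{E\Delta}\le E\bigl(w\,2^{\Delta}\bigr).$$
So the strengths remain below 2, and their sum is at most what one trial would yield in expectation. The change in $\Phi$ is at least its expected change in one trial, minus $2\tau|G|$.

Read $U,V,U^*,V^*,Z$ as sums over rounds of the corresponding probabilities and expectations. Then (4) and (5) hold as before, and (6) holds with $B+|G|\le2B$ in place of $B$. Thus, for every fixed $F$ and every $\kappa$-interruptible $D$, the probability of a faulty trial, averaged over the rounds, is at most
$$\frac{40\,nLB}{\kappa^3T}+\frac8{\kappa^2}\,E_D\,z(x). \tag{12}$$
Take $T=\lceil2C/\eta\rceil$, keep the strengths of a random round, and apply (2) and (11). ∎

Suppose that each query has an unbiased estimate from one observation, bounded in absolute value by $R$. By Hoeffding's inequality, $O(R^2T^2\log(|S|T/\delta))$ fresh observations per round answer all queries of all rounds, except with probability $\delta$. This gives two further results.

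**COROLLARY ON NOISY REINFORCEMENT.** *The corollary on regular languages remains true if each label is independently reversed with a known fixed probability $\beta<\frac12$.*

*Proof.* For the observed label $\tilde y$, use the estimate $[(1-\beta)\varphi(x,\tilde y)-\beta\varphi(x,1-\tilde y)]/(1-2\beta)$. ∎

The second result dispenses with correction altogether. Let a speaker draw a tape $X$ of length $\ell\ge1$ from any distribution not depending on $F$, and read it aloud. After each prefix that is a sentence, the speaker independently stops with a known probability $\rho>0$ and marks the end. If no stop occurs, all of $X$ is heard without an end mark. Call what is heard an *utterance*.

**COROLLARY ON LISTENING.** *Fix the alphabet and $\gamma$, and let $N=n\ell/(\rho\varepsilon)$, where $0<\varepsilon\le\frac12$. For a $\gamma$-perturbed automaton with at most $n$ states, $N^{O(1)}$ independent utterances and $N^{O(\log\log N)}$ operations suffice to learn to tell exactly which prefixes of a fresh utterance are sentences. The probability of success, over the perturbation, the training, and the fresh utterance, is at least $1-\varepsilon$.*

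*Proof.* Define $D$ by drawing an utterance $x$ and a uniform $j\in\{0,\dots,\ell\}$, and taking the prefix $u$ of length $\min(j,|x|)$. Every prefix of $x$ is selected with probability at least $\kappa=1/(\ell+1)$, so $D$ is $\kappa$-interruptible. Take $L=\ell$.

Although $D$ depends on $F$, the tape $u$ is always a prefix of $X$, which does not. Summing (11) over these prefixes gives $E\,z(u)\le(\ell+1)n\ell\exp(-\gamma K/2)$. Suitable $K=O(\log N)$ and $T=N^{O(1)}$ therefore make the expectation of (12) at most $\kappa\varepsilon/2$. The probability of misclassifying some prefix of an utterance is then at most $\varepsilon/2$.

It remains to answer the queries. If $j>|x|$, the speaker stopped, and so $y(u)=1$. Otherwise write
$$\varphi(u,y)=\varphi(u,0)+y\,[\varphi(u,1)-\varphi(u,0)],$$
and replace $y$ by $1/\rho$ if the end mark occurs at position $j$, and by 0 if it does not. This estimate is unbiased and bounded by $3/\rho$. Apply Hoeffding's inequality with $\delta=\varepsilon/2$. ∎

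One might suspect that the factor $\log\log N$ comes from a wasteful choice of stimulus elements. For learners that work from averages it is unavoidable. The reason is that a perturbation may leave a block of about $\log n$ states untouched, and such a block can hide a computation. The proof uses the orthogonality method of Blum et al. (1994) and Kearns (1998).

**THEOREM ON THE LIMITS OF LEARNING.** *There is a constant $a>0$ such that, for a five-letter alphabet, every $0<\gamma\le\frac12$, and all large $n$, there are a set $F_0$ and a $(1/n)$-interruptible distribution with the following property. Every algorithm making at most $n^{a\log\log n}$ statistical queries of tolerance $n^{-a\log\log n}$ has expected error greater than $1/25$ on the $\gamma$-perturbation of some automaton with at most $n$ states and final set $F_0$, for some valid answers to its queries.*

*Proof.* Let $k=\lfloor\frac14\log_2n\rfloor$ and $J=3\cdot4^k$. Block $g$, for $1\le g\le J$, has the states $(g,p,b)$, with $p$ an integer modulo $k$ and $b$ a bit. There are also absorbing states $a_0,a_1$. The initial state is $(1,0,0)$, and $F_0=\{a_1\}$. Each block has an unknown map $\pi_g$ of the integers modulo $k$ into themselves. The table is as follows.

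| Letter | Successor of $(g,p,b)$ |
|---|---|
| $\sigma\in\{0,1\}$ | $(g,p-1,b\oplus\sigma)$ if $p=0$, and $(g,p-1,b)$ otherwise |
| $\#$ | $(g,0,b)$ |
| $*$ | $(g,\pi_g(p),b)$ |
| $\triangleright$ | $(g+1,0,b)$ if $g<J$, and $a_b$ if $g=J$ |

For each block draw an independent uniform $k\times k$ matrix $X^g$ of bits. Its segment of tape consists of the rows
$$\#\ 0^i\ *\ X^g_{i,0}\cdots X^g_{i,k-1}\qquad(i=0,\dots,k-1),$$
followed by $\triangleright$. Reading this segment adds $\sum_iX^g_{i,\pi_g(-i)}$ to $b$, modulo 2.

The $J$ segments have total length $\lambda\le3k^2J$. Append $\lambda-1$ zeros, and cut at one of the $2\lambda$ positions uniformly. For large $n$ there are at most $n$ states and $2\lambda\le n$, so the distribution is $(1/n)$-interruptible. Let $H$ be the event that the cut comes at or after position $\lambda$. It has probability $\frac12$.

A block has no final state with probability $(1-\gamma)^{2k}\ge4^{-k}$. Independently, exactly one of $a_0,a_1$ is final with probability at least $\frac12$. Hence, with probability at least $\frac12(1-\exp(-3))>0.47$, some block has no final state and the two absorbing states have different labels.

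Choose the maps uniformly, independently of one another and of $F$. Fix such an $F$, the first such block $g$, all maps other than $\pi=\pi_g$, and the algorithm's random choices. Write labels as $\pm1$, and put
$$\chi_\pi=(-1)^{\sum_iX^g_{i,\pi(-i)}}.$$
The label has the form $u+v\chi_\pi$, where $u$ and $v$ do not depend on $\pi$, and $v\in\{0,\pm1\}$ does not depend on $X^g$. Indeed, before the automaton leaves block $g$ the label does not depend on $\pi$, and we take $v=0$. Afterward it depends on $\pi$ and $X^g$ only through $\chi_\pi$. On $H$ we have $u=0$ and $|v|=1$.

The $k^k$ functions $\chi_\pi$ are distinct parities, so the functions $v\chi_\pi$ are orthogonal, with norms at most 1. By Bessel's inequality, a function $\psi$ with $|\psi|\le1$ satisfies $|E(\psi v\chi_\pi)|>\tau$ for at most $\tau^{-2}$ maps $\pi$.

Write each of the $q$ queries as $\varphi_0(x)+y\varphi_1(x)$, where $|\varphi_1|\le1$, and answer it by $E(\varphi_0+u\varphi_1)$. These answers, and the resulting classifier $c$, do not depend on $\pi$. For all but $(q+1)\tau^{-2}$ maps, every answer is valid and $|E(c\,1_Hv\chi_\pi)|\le\tau$. For these maps the error is at least $\frac12(\frac12-\tau)\ge\frac15$.

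Since $k^k=n^{\Omega(\log\log n)}$, a small enough $a$ makes $(q+1)\tau^{-2}\le k^k/2$. The expected error over the maps and the perturbation is then at least $0.47\cdot\frac12\cdot\frac15>\frac1{25}$. Some fixed choice of the maps does at least as badly. ∎

Thus, for five letters, fixed $\gamma$, $\kappa=1/n$, and expected error $1/50$, the statistical query complexity of perturbed automata is $n^{\Theta(\log\log n)}$. Whether a comparable theorem holds for the context-free grammars that Suppes hoped to reach remains open.
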